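\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\D}{\mathbb D}
\newcommand{\ii}{\mathrm i}

\title{Large-Neighborhood Search for the Maximum Entropy Sampling Problem: A Convex Relaxation and Optimal Performance Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum entropy sampling problem (MESP) seeks an $s\times s$ principal submatrix of a covariance matrix with the largest log-determinant. We determine how well a given solution can be improved in polynomial time. Our algorithm competes with every solution that is $k$ exchanges away, for all $k$ at once, with additive error at most $2k\log\log(es/k)+3k$. The coefficient $2$ is optimal unless $\mathrm P=\mathrm{NP}$. The algorithm rounds the relaxation of a new convex integer program, whose convexity follows from a concavity theorem for the roots of stable polynomials. We then consider instances whose optimum is unchanged when the variances are perturbed by factors up to $\gamma$. These can be solved exactly once $\gamma$ is of order $\log^{1+\epsilon}s$, and our relaxation certifies optimality once $\gamma$ is of order $\log^2s$. Unless NP has quasi-polynomial-time algorithms, no efficient method certifies optimality at $\gamma=\log^{2-\epsilon}s$. The algorithms extend to D-optimal design and to all homogeneous strongly Rayleigh objectives that can be evaluated efficiently.

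\medskip\noindent\textit{Key words:} Maximum Entropy Sampling Problem; Convex Integer Program; Local Search; Stability; Inapproximability.
\end{abstract}

\section{Introduction}
Let $\bm C\succeq0$ be a rational $n\times n$ covariance matrix of rank $d$, and let $1\le s\le d$ with $s<n$. The maximum entropy sampling problem (MESP) of \citet{SW} asks for the $s$ Gaussian observations of largest joint entropy:
\[
\text{(MESP)}\qquad z^*:=\max\{z(T):T\subseteq[n],\ |T|=s\},\qquad z(T):=\log\det\bm C_{T,T}.
\]
One usually has an \emph{incumbent} $S$, that is, a size-$s$ set with $z(S)>-\infty$. It may be an existing sensor network, the optimum for an estimated covariance matrix, or the output of a heuristic. On the two benchmark matrices used by \citet{LX}, local search comes within $0.1$ of $z^*$ in under a second, while a proof of optimality can take days. Worst-case bounds that grow linearly in $s$ say little about such an incumbent. One wants to know how well its remaining mistakes can be repaired, and when its optimality can be certified.

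To state the first question, let $\rho:=\min\{s,n-s\}$, and for $k\in[\rho]$ define
\[
\N_k(S):=\{T:|T|=s,\ |T\setminus S|=k\},\qquad z_k(S):=\max_{T\in\N_k(S)}z(T).
\]
Our main result is a deterministic polynomial-time algorithm that returns a size-$s$ set $\hat S$ with
\begin{equation}\label{eq:main}
z(\hat S)\ge z_k(S)-2k\log\log(e\rho/k)-3k\qquad\text{for every }k\in[\rho],
\end{equation}
together with a proof that the coefficient $2$ cannot be lowered unless $\mathrm P=\mathrm{NP}$. Three features of \eqref{eq:main} deserve mention: (i) the radius $k$ is arbitrary, so the neighborhood can have exponential size; (ii) $\hat S$ need not belong to $\N_k(S)$, so the search is permissive in the sense of \citet{MS}; and (iii) if $S$ misses a fraction $\delta$ of an optimal set, then $z^*-z(\hat S)\le\delta s\,(2\log\log(e/\delta)+3)$.

\subsection{Relevant Literature}
\noindent\textbf{Relaxation Bounds:} MESP is NP-hard \citep{KLQ}. Exact methods use convex bounds such as the linx bound \citep{Ans} and the factorization bound \citep{Nik,LX}. See \citet{FL} for a survey and \citet{SK} for recent improvements. \citet{LX} showed that the factorization bound is the continuous relaxation of an exact convex integer program. We apply their objective function to a different spectrum, which depends on the incumbent.

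\smallskip\noindent\textbf{Approximation Algorithms:} \citet{Nik} obtained additive error at most $s$, which has the right order in the worst case \citep{CM,DEFM}. \citet{LX} sharpened this bound and analyzed single-exchange local search; see Table~\ref{tab}. Error $O(s)$ is now also known under partition constraints \citep{SV,BX}. None of these bounds improves when the incumbent is close to a much better solution.

The closest precedent concerns the case $s=d$. Here $\N_k(S)$ corresponds to the $k\times k$ minors of a rectangular matrix $\bm A$. The largest such minor can be approximated within $k^{O(k)}$ \citep{AV}, which is additive error $O(k\log k)$, and convex bounds for it are studied by \citet{AFLLP}. \citet{MNT} showed that the $\gamma_2$ norm approximates $\operatorname{detlb}(\bm A):=\max_{|I|=|J|}|\det\bm A_{I,J}|^{1/|I|}$ within $O(\log\rho)$. In our terms, this estimates the best gain \emph{per exchange} within $2\log\log\rho+O(1)$, and it is where the double logarithm originates. It does not recover the total gain $z_k(S)-z(S)$, does not improve with $k$, and does not cover $s<d$.

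\smallskip\noindent\textbf{Stable Instances:} Perturbation stability is due to \citet{BL}. \citet{MMV} studied algorithms that solve stable instances and never return a wrong answer. We know of no earlier result of either kind for MESP.

\begin{table}[h]
\centering
\caption{Additive error relative to $z_k(S)$}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}\hline
Literature&Sampling \citep{LX}&$s\log s+\log\binom ns-s\log n$\\
&Local search \citep{LX}&$s\min\{\log s,\log(n-s+2-n/s)\}$\\
&Subdeterminants, $s=d$ \citep{AV}&$O(k\log k)$\\\hline
This paper&Algorithm~\ref{alg}&$2k\log\log(e\rho/k)+3k$\\
&NP-hard to achieve&$(2-\epsilon)k\log\log(e\rho/k)+O(k)$\\\hline
\end{tabular}
\end{table}

\subsection{Summary of Contributions}
\begin{enumerate}[(i)]
\item We associate an \emph{exchange spectrum} with the incumbent and prove that its tail sums are concave. This yields an exact convex integer program for $z_k(S)$ (Theorems~\ref{thm:concave} and~\ref{thm:cip}).
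\item We round its continuous relaxation to obtain \eqref{eq:main} (Theorem~\ref{thm:main}). Iterating gives a local search whose output is nearly optimal in all of its own neighborhoods (Theorem~\ref{thm:ls}).
\item We solve instances with stability of order $\log^{1+\epsilon}\rho$, and we certify optimality at order $\log^2\rho$ (Theorem~\ref{thm:stable}). The factorization bound can require stability $s$.
\item We prove that the coefficient $2$ in \eqref{eq:main} and the exponent $2$ for certification are both optimal (Theorem~\ref{thm:hard}).
\end{enumerate}

\noindent\textit{Organization:} Sections~\ref{sec:cip}--\ref{sec:hard} treat the formulation, the rounding, local search and stability, and the lower bounds, in that order. Section~\ref{sec:ext} covers other objectives. The three longer proofs are in Appendix~\ref{app}.

\smallskip\noindent\textit{Notation:} Vectors and matrices are bold, $[n]:=\{1,\dots,n\}$, and $\triangle$ is symmetric difference. The indicator vector of $U$ is $\bm1_U$. Logarithms are natural and $\log^+u:=\max\{0,\log u\}$. The Euclidean, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We abbreviate
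\[
L_k:=\log(e\rho/k)\ge1,\qquad \Delta_k:=2k\log L_k .
\]

\section{Convex Integer Programming Formulation}\label{sec:cip}
Fix an incumbent $S$. The variable $x_i$ will indicate that $i$ changes status: it leaves if $i\in S$ and enters otherwise.

\subsection{The Exchange Spectrum}
Consider the polynomial
\[
P(\bm x):=\sum_{|T|=s}\frac{\det\bm C_{T,T}}{\det\bm C_{S,S}}\prod_{i\in T\triangle S}x_i=\sum_{j=0}^{\rho}P_j(\bm x),
\]
where $P_j$ collects the terms with $|T\setminus S|=j$. Thus $P_0=1$ and $P_j$ is homogeneous of degree $2j$. Let $g$ be the largest $j$ with $P_j\not\equiv0$. The next lemma is a form of the known stability of determinantal measures \citep{BBL}.

\begin{lemma}\label{lem:stable}
If all coordinates of $\bm y\in\mathbb C^n$ have positive real part, then $P(\bm y)\ne0$ and $P_g(\bm y)\ne0$.
\end{lemma}
\begin{proof}
Let $h(\bm y):=\sum_{|T|=s}\det(\bm C_{T,T})\prod_{i\in T}y_i$. This is the coefficient of $w^{n-s}$ in
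\[
\det\big(w\bm I+\bm C^{1/2}\Diag(\bm y)\bm C^{1/2}\big).
\]
If $\bm C\succ0$, the second matrix has a positive definite Hermitian part, so all roots $w$ have negative real part. By the Gauss--Lucas theorem, so do the roots of the $(n-s)$-th derivative. Hence $h(\bm y)\ne0$. For singular $\bm C$, apply this to $\bm C+\epsilon\bm I$ and use Hurwitz's theorem and $h\not\equiv0$.

Up to a positive constant, $P$ arises from $h$ by replacing $y_i$ with $1/y_i$ for $i\in S$ and multiplying by $\prod_{i\in S}y_i$. So $P(\bm y)\neq0$. Finally, $P_g(\bm y)=\lim_{t\to\infty}t^{-2g}P(t\bm y)$, and Hurwitz's theorem applies again.
\end{proof}

For positive $\bm x$, the even polynomial $t\mapsto P(t\bm x)$ therefore has only imaginary roots. Equivalently, the monic polynomial $\sum_j(-1)^jP_j(\bm x)w^{\rho-j}$ has only nonnegative roots. By continuity, this holds for all $\bm x\in\R^n_+$.

\begin{definition}
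The \emph{exchange spectrum} of $\bm x\in\R^n_+$ is the vector $\bm\sigma(\bm x)$ with $\sigma_1(\bm x)\ge\dots\ge\sigma_\rho(\bm x)\ge0$ and
\[
P(t\bm x)=\prod_{j\in[\rho]}\big(1+t^2\sigma_j(\bm x)^2\big).
\]
\end{definition}
The map $\bm\sigma$ is continuous, and $\bm\sigma(c\bm x)=c\,\bm\sigma(\bm x)$ for $c\ge0$. Our algorithms rest on the following property.

\begin{theorem}\label{thm:concave}
For each $\ell\in[\rho]$, the tail sum $\sum_{j\ge\ell}\sigma_j(\bm x)$ is concave on $\R^n_+$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:concave}.\end{proof}

When $\bm C$ is the Gram matrix of the columns of $[\bm I_s\ \bm A]$ and $S=[s]$, the $\sigma_j(\bm x)$ are the singular values of $\Diag(\bm x_S)^{1/2}\bm A\Diag(\bm x_{[n]\setminus S})^{1/2}$. In that case Theorem~\ref{thm:concave} belongs to the matrix concavity results of \citet{Hiai}. Our proof needs no matrix representation. It uses only Lemma~\ref{lem:stable}, through a multivalued version of the analytic method of \citet{Eps}.

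\subsection{The Integer Program and Its Relaxation}
For $\sigma_1\ge\dots\ge\sigma_\rho\ge0$, define
\begin{equation}\label{eq:Gamma}
\Gamma_k(\bm\sigma):=\inf_{0<\beta_1\le\dots\le\beta_\rho}\Big\{\sum_{j\in[\rho]}\beta_j\sigma_j-\sum_{j\in[k]}\log\beta_j\Big\}-k .
\end{equation}
This is the function behind the factorization bound, in the form given by \citet[lemma 3]{LX}. They also give its closed form, due to \citet{Nik}.

\begin{lemma}\label{lem:Gamma}
Let $f(u):=\min\{u,1\}+\log^+u$. Then
\begin{enumerate}[(i)]
\item $\Gamma_k(c\bm\sigma)=\Gamma_k(\bm\sigma)+k\log c$ for $c>0$;
\item $\Gamma_k(\bm\sigma)=\sum_{j\in[k]}\log\sigma_j$ if $\sigma_j=0$ for all $j>k$;
\item $\Gamma_k(\bm\sigma)\le\sum_{j\in[\rho]}f(\sigma_j)-k$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), replace $\bm\beta$ by $\bm\beta/c$. For (ii) with $\sigma_k>0$, the inequality $\beta\sigma-\log\beta-1\ge\log\sigma$ gives a lower bound, which is attained at $\beta_j=1/\sigma_{\min\{j,k\}}$. If $\sigma_k=0$, letting $\beta_k=\dots=\beta_\rho\to\infty$ shows that both sides are $-\infty$. For (iii), take $\beta_j=1/\max\{1,\sigma_j\}$.
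\end{proof}

Let $\D_k:=\{\bm x\in[0,1]^n:\sum_{i\in S}x_i=\sum_{i\notin S}x_i=k\}$.

\begin{theorem}\label{thm:cip}
The function $\bm x\mapsto\Gamma_k(\bm\sigma(\bm x))$ is concave and nondecreasing on $\R^n_+$, and
\[
z_k(S)=z(S)+\max\big\{2\Gamma_k(\bm\sigma(\bm x)):\bm x\in\D_k\cap\{0,1\}^n\big\}.
\]
\end{theorem}
\begin{proof}
The tail sums are concave, homogeneous and nonnegative, and hence also nondecreasing. For each $\bm\beta$ in \eqref{eq:Gamma}, the sum $\sum_j\beta_j\sigma_j(\bm x)$ is a nonnegative combination of tail sums. Both properties pass to the infimum.

If $\bm x$ is supported on $T\triangle S$ with $T\in\N_k(S)$, then $P_j(\bm x)=0$ for $j>k$. Lemma~\ref{lem:Gamma}(ii) gives
\begin{equation}\label{eq:exact}
2\Gamma_k(\bm\sigma(\bm x))=\log P_k(\bm x)=z(T)-z(S)+\sum_{i\in T\triangle S}\log x_i .
\end{equation}
The binary points of $\D_k$ are exactly the vectors $\bm1_{T\triangle S}$ with $T\in\N_k(S)$.
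\end{proof}

Dropping integrality gives the \emph{exchange bound}
\begin{equation}\label{eq:EB}
\text{(EB)}\qquad z^{EB}_k(S):=z(S)+\max_{\bm x\in\D_k}2\Gamma_k(\bm\sigma(\bm x))\ \ge\ z_k(S).
\end{equation}

\section{Sampling Algorithm and Its Deterministic Implementation}\label{sec:samp}
We round a solution $\bm x$ of EB by changing the status of each $i$ independently with odds $tx_i$. The exchange spectrum can be spread over many orders of magnitude, so the scale $t$ has to be chosen with care.

\subsection{Sampling at a Fixed Scale}
The following step is the usual method of conditional expectations.

\begin{lemma}\label{lem:round}
Given a rational $\bm y\in\R^n_+$, one can compute in polynomial time the value $P(\bm y)$ and a size-$s$ set $T$ with
\[
\log P(\bm y)\le z(T)-z(S)+\sum_{i\in[n]}\log(1+y_i).
\]
\end{lemma}
\begin{proof}
For $\bm p\in[0,1]^n$, let
\[
\mathcal H(\bm p):=\sum_{|T|=s}\det(\bm C_{T,T})\prod_{i\in T}p_i\prod_{i\notin T}(1-p_i).
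\]
This is the coefficient of $w^s$ in $\det(\bm I-\Diag(\bm p)+w\Diag(\bm p)\bm C)$, so it can be computed in polynomial time. Set $p_i=1/(1+y_i)$ for $i\in S$ and $p_i=y_i/(1+y_i)$ otherwise. Then
\[
\mathcal H(\bm p)=\det(\bm C_{S,S})\,P(\bm y)\Big/\prod_i(1+y_i)>0.
\]
Since $\mathcal H$ is affine in each coordinate, we can fix the coordinates to $0$ or $1$ one at a time without decreasing it. The final point is $\bm1_T$, and $\mathcal H(\bm 1_T)>0$ forces $|T|=s$.
\end{proof}

\subsection{Choice of the Scale}
Let $\xi$ be a random variable with density $u^{-2}$ on $[1,\infty)$, and let $\tau:=\min\{\xi,\rho/k\}/L_k$. Then $1/L_k\le\tau\le\rho$ and $\E[\tau]=1$.

\begin{lemma}\label{lem:scale}
For every $\bm x\in\R^n_+$, we have $2\Gamma_k(\bm\sigma(\bm x))\le\Delta_k+\E[\log P(\tau\bm x)]$.
\end{lemma}
\begin{proof}
Integration gives $\E[\log^+(\xi u)]=f(u)$ for $u\ge0$. Write $\sigma_j=\sigma_j(\bm x)$. Since $\xi/L_k=\tau\max\{1,\xi k/\rho\}$,
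\[
f(\sigma_j/L_k)\le\E[\log^+(\tau\sigma_j)]+\E[\log^+(\xi k/\rho)]\le\tfrac12\E[\log(1+\tau^2\sigma_j^2)]+k/\rho .
\]
Parts (i) and (iii) of Lemma~\ref{lem:Gamma} give $\Gamma_k(\bm\sigma)\le k\log L_k+\sum_jf(\sigma_j/L_k)-k$. Summing the displayed inequality over $j\in[\rho]$ completes the proof.
\end{proof}

\subsection{The Algorithm and Its Approximation Bound}
\begin{algorithm}[ht]
\caption{Exchange Algorithm}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} matrix $\bm C\succeq0$ and incumbent $S$
\For{each $k\in[\rho]$ with $P_k\not\equiv0$}
\State Find a rational $\bm x^k\in\D_k$ whose value in EB is at least $z_k^{EB}(S)-1/2$
\State Apply Lemma~\ref{lem:round} to $t\bm x^k$ for each $t\in\{1/4,2/4,\dots,\rho\}$
\EndFor
\State \textbf{Output:} the best set $\hat S$ among $S$ and the sets found
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} runs in deterministic polynomial time, and for every $k\in[\rho]$,
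\[
z_k(S)\le z_k^{EB}(S)\le z(\hat S)+2k\log\log(e\rho/k)+3k .
\]
\end{theorem}
\begin{proof}
If $P_k\equiv0$, then $\sigma_k\equiv0$ and $z_k^{EB}(S)=-\infty$. Otherwise, round $\tau$ up to a multiple $\bar\tau$ of $1/4$. The polynomial $P$ has nonnegative coefficients and $\sum_ix^k_i=2k$, so Lemma~\ref{lem:round} gives
\[
\log P(\tau\bm x^k)\le\log P(\bar\tau\bm x^k)\le z(\hat S)-z(S)+2k(\tau+1/4).
\]
Taking expectations and applying Lemma~\ref{lem:scale} yields $z_k^{EB}(S)-1/2\le z(\hat S)+\Delta_k+5k/2$, which proves the bound.

It remains to implement Step 3. For rational $\bm x$, interpolation of $P(t\bm x)$ gives each $P_j(\bm x)$ exactly. In particular, $P_k\equiv0$ can be tested at the all-ones vector. Univariate root isolation gives $\bm\sigma(\bm x)$ to any relative accuracy, and hence $\Gamma_k(\bm\sigma(\bm x))$ to any additive accuracy.

Let $\bar{\bm x}\in\D_k$ be constant on $S$ and on its complement, and let $\theta=1/(16k)$. By monotonicity and Lemma~\ref{lem:Gamma}(i), restricting EB to $(1-\theta)\D_k+\theta\bar{\bm x}$ loses at most $-2k\log(1-\theta)\le1/4$. On this polytope all coordinates lie in $[1/(16n),1]$, so the concave objective is finite and varies by at most $2k\log(16n)$. The ellipsoid method maximizes it within $1/4$ in polynomial time from approximate evaluations \citep[section 4.3]{GLS}.
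\end{proof}

Three remarks put the bound in context.
\begin{enumerate}[(i)]
\item Sampling around the incumbent without the relaxation, by taking $y_i=k/n$ in Lemma~\ref{lem:round}, gives error $2k\log(n/k)+k$. The loss per exchange in Theorem~\ref{thm:main} is exponentially smaller.
\item Single-exchange local search can lose $k\log k$. Take the Gram matrix of $[\bm I_s\ \bm A]$, where $\bm A$ is a $k\times k$ Hadamard matrix padded with zeros. No single exchange improves $S=[s]$, yet $z_k(S)=z(S)+k\log k$.
\item Additive costs for installing and removing sensors amount to a diagonal rescaling of $\bm C$. The theorem therefore also covers network redesign with such costs.
\end{enumerate}

\section{Local Search Algorithm and Stable Instances}\label{sec:ls}
\subsection{Analysis of the Local Search Algorithm}
Our local search applies Algorithm~\ref{alg} to the incumbent. If the determinant more than doubles, it adopts the new set and repeats. Otherwise it returns the incumbent.

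\begin{theorem}\label{thm:ls}
The local search calls Algorithm~\ref{alg} at most $5\rho+2$ times. Its output $\hat S$ is no worse than its input and satisfies
\[
z_k(\hat S)\le z(\hat S)+2k\log\log(e\rho/k)+4k\quad\text{for all }k\in[\rho],\qquad z^*\le z(\hat S)+3\rho+1 .
\]
\end{theorem}
\begin{proof}
Since $\log L_k\le\rho/k-1$, we have $\Delta_k+3k\le3\rho$. So the first call finds a set within $3\rho$ of $z^*$. Each later replacement gains more than $\log2$, which bounds the number of calls. The last call gains at most $\log2<1$, and applying Theorem~\ref{thm:main} to it gives both inequalities.
\end{proof}

If the search starts from the output of the deterministic algorithm of \citet{LX}, it also retains their global bound.

\subsection{Exact Solution and Certification}
\begin{definition}
For $\gamma>1$, an instance is \emph{$\gamma$-stable} if there is a size-$s$ set $S^*$ with
\[
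z(T)\le z(S^*)-|T\setminus S^*|\log\gamma\qquad\text{for all size-$s$ sets }T.
\]
An algorithm is \emph{$\gamma$-robust} if it returns the optimum on every $\gamma$-stable instance, and on any other instance either returns an optimum or declines to answer.
\end{definition}
Equivalently, an instance is $\gamma$-stable if $S^*$ stays optimal when each variance is multiplied by its own factor in $[1,\gamma]$ and the correlations are kept fixed.

\begin{theorem}\label{thm:stable}
\begin{enumerate}[(i)]
\item If $\gamma\ge e^5\log^2(e\rho)$, then on every $\gamma$-stable instance the local search returns $S^*$, and $z_k^{EB}(S^*)\le z(S^*)-3k$ for all $k\in[\rho]$. Hence there is a polynomial-time $\gamma$-robust algorithm.
\item For every $\epsilon>0$ there is a constant $c_\epsilon$ such that $\gamma$-stable instances with $\gamma\ge c_\epsilon\log^{1+\epsilon}(e\rho)$ can be solved exactly in polynomial time.
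\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Part (i).} We have $k\log\gamma\ge\Delta_k+5k$. An output at distance $k\ge1$ from $S^*$ would therefore contradict Theorem~\ref{thm:ls}. With $S^*$ as the incumbent, stability gives
\[
P(\bm y)\le\prod_i(1+y_i/\sqrt\gamma)\le\exp\Big(\sum_iy_i/\sqrt\gamma\Big)\qquad\text{for }\bm y\in\R^n_+.
\]
For $\bm x\in\D_k$, Lemma~\ref{lem:scale} applied to $\sqrt\gamma\,\bm x$ yields $2\Gamma_k(\bm\sigma(\bm x))+k\log\gamma\le\Delta_k+2k$. This is the stated bound.

The robust algorithm runs the local search and computes each $z^{EB}_k(\hat S)$ within $1/2$. It answers $\hat S$ if all these values are at most $z(\hat S)-1$, and declines otherwise. Its answers are correct by \eqref{eq:EB}.

\textbf{Part (ii).} See Appendix~\ref{app:search}.
\end{proof}

The factorization bound can need an exponentially larger margin. The Gram matrix of $[\bm I_s\ \ \gamma^{-1/2}\bm1_{[s]}]$ is $\gamma$-stable. Moving weight from the first column to the last changes the factorization objective at rate $s/\gamma-1$. That bound is therefore not exact for any $\gamma<s$.

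\section{Optimality of the Guarantees}\label{sec:hard}
Both lower bounds come from one family of matrices.

\begin{proposition}\label{prop:gap}
Given a 3-CNF formula $\varphi$ and a power of two $m\ge16$, one can construct in time $|\varphi|^{O(m\log m)}$ a rational $N\times N$ matrix $\bm A$ and an integer $k\le N$ with $\log(N/k)=O(m\log m)$, such that:
\begin{enumerate}[(i)]
\item if $\varphi$ is satisfiable, some $k\times k$ minor of $\bm A$ has absolute value $m^k$;
\item otherwise, for every $j\in[N]$, all $j\times j$ minors of $\bm A$ have absolute value at most $8^j$.
\end{enumerate}
The implied constants are absolute.
\end{proposition}
\begin{proof}See Appendix~\ref{app:gap}.\end{proof}

The sharp constants below come from the ratio $m/8$ being nearly as large as $\log(N/k)$.

\begin{theorem}\label{thm:hard}
Fix $\epsilon\in(0,1)$ and $c>0$. The following hold even for $s=d=n/2$.
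\begin{enumerate}[(i)]
\item Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given $(\bm C,S,k)$, always returns a size-$s$ set $\hat S$ with
\[
z(\hat S)\ge z_k(S)-(2-\epsilon)k\log\log(e\rho/k)-ck .
\]
\item Unless NP has deterministic quasi-polynomial-time algorithms, there is no polynomial-time $\gamma$-robust algorithm for $\gamma=\log^{2-\epsilon}(e\rho)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\bm C$ be the Gram matrix of $[\bm I_N\ \ \bm A/\kappa]$, and let $S=[N]$. Then $\rho=N$ and $z(S)=0$. The values $z(T)$ for $T\in\N_j(S)$ are the numbers $2\log|\det\bm B|-2j\log\kappa$, where $\bm B$ ranges over the $j\times j$ submatrices of $\bm A$.

\textbf{Part (i).} Take $\kappa=8$. If $\varphi$ is unsatisfiable, then $z^*=0$. If it is satisfiable, then $z_k(S)\ge2k\log(m/8)$, while
\[
\log\log(eN/k)\le\log m+\log\log m+O(1).
\]
For a sufficiently large constant $m$, the algorithm would return a set of positive value exactly when $\varphi$ is satisfiable.

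\textbf{Part (ii).} Take $\kappa=m/2$, where $m$ is the least power of two that is at least $\max\{32,(\log|\varphi|)^{2/\epsilon}\}$. The reduction takes quasi-polynomial time, and $\log N=O(m^{1+\epsilon/2}\log m)$. Hence $(m/16)^2\ge\log^{2-\epsilon}(eN)$ for large $|\varphi|$. If $\varphi$ is unsatisfiable, the instance is $(m/16)^2$-stable with optimum $S$. If $\varphi$ is satisfiable, then $z_k(S)\ge2k\log2$, so $S$ is not optimal. A robust algorithm returns $S$ exactly in the first case.
\end{proof}

Under the assumption of part (ii), Theorems~\ref{thm:stable} and~\ref{thm:hard} separate finding the optimum from certifying it. For stability between $\log^{1+\epsilon}\rho$ and $\log^{2-\epsilon}\rho$, the first task takes polynomial time and the second does not.

\section{Extension to Strongly Rayleigh Objectives}\label{sec:ext}
Let $w(T)\ge0$ be weights on the size-$s$ subsets of $[n]$. They are \emph{strongly Rayleigh} if $h(\bm y):=\sum_Tw(T)\prod_{i\in T}y_i$ has no zero whose coordinates all have positive real part.

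\begin{corollary}
Suppose that $w$ is strongly Rayleigh, that $h$ can be evaluated exactly at rational points in polynomial time, and that a set of positive weight is given. Then Theorems~\ref{thm:concave}--\ref{thm:stable} hold for $z(T):=\log w(T)$.
\end{corollary}
\begin{proof}
Determinants were used only to show that $h$ has no such zero, to evaluate $\mathcal H$, and to rescale variables. The first is now assumed, and positive rescaling preserves both assumptions. The polynomial $\theta\mapsto\mathcal H(\theta\bm p)$ has degree at most $n$. For $0<\theta<1$ it equals $h(\bm y)\prod_i(1-\theta p_i)$ with $y_i=\theta p_i/(1-\theta p_i)$. So $\mathcal H(\bm p)$ is obtained by interpolation.
\end{proof}

This covers D-optimal design, with or without prior information $\bm B\succeq0$. There $w(T)=\det(\bm B+\bm V_T\bm V_T^\top)$, where $\bm V_T$ consists of the chosen columns of $\bm V$. With $\bm M:=\bm B+\bm V\bm V^\top\succ0$, this weight is $\det\bm M$ times the principal minor of $\bm I-\bm V^\top\bm M^{-1}\bm V\succeq0$ on the complement of $T$ \citep[cf.][]{FL}.

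\section{Conclusion}
For MESP, the least error achievable in polynomial time against the $k$-exchange neighborhood is $(2+o(1))k\log\log(\rho/k)$ as $\rho/k\to\infty$, unless $\mathrm P=\mathrm{NP}$. The same relaxation certifies optimality at the optimal stability exponent. Three questions remain. We do not know the least stability at which the optimum can be found without a certificate. Our lower bound does not cover the promise that a global optimum lies in $\N_k(S)$, under which a smaller coefficient may be possible. Finally, we have not implemented the exchange bound, and its value within branch and bound is untested.

\appendix
\section{Proofs}\label{app}
\subsection{Proof of Theorem~\ref{thm:concave}}\label{app:concave}
For positive $\bm x$, exactly $g$ entries of $\bm\sigma(\bm x)$ are nonzero. Fix $r\in[g]$, and let $\psi(\bm x)$ be the sum of the $r$ smallest of them. By continuity, it suffices to show that $\psi$ is concave on the open orthant. Fix a positive $\bm x$ and a direction $\bm v\in\R^n$. Let $\mathbb H$ be the open upper half-plane, and let $J$ range over the $r$-subsets of $[g]$.

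\smallskip\noindent\textbf{Step 1. Continuation to $\mathbb H$.} Define
\[
Q(\bm y,w):=\sum_{j=0}^g(-1)^jP_j(\bm y)w^{2(g-j)}=w^{2g}P(\ii\bm y/w).
\]
This polynomial is homogeneous in $(\bm y,w)$, and it is monic and even in $w$. For positive $\bm y$, its roots are $\pm\sigma_j(\bm y)$ with $j\in[g]$.

Suppose that $\bm y\in\mathbb H^n$. Then $-\ii\bm y$ satisfies the hypothesis of Lemma~\ref{lem:stable}. Hence $Q(\bm y,w)=w^{2g}P(-\ii\bm y/|w|)\ne0$ for real $w\ne0$, and $Q(\bm y,0)=P_g(-\ii\bm y)\ne0$. For $\zeta\in\mathbb H$, the polynomial $Q(\zeta\bm x+\bm v,\cdot)$ therefore has exactly $g$ roots $\omega_1(\zeta),\dots,\omega_g(\zeta)$ in $\mathbb H$, counted with multiplicity. They vary continuously as a multiset. Their power sums are contour integrals, so every symmetric polynomial in them is holomorphic in $\zeta$.

\smallskip\noindent\textbf{Step 2. Expansion at infinity.} We use a theorem of \citet{Rel}: if a monic polynomial depends analytically on one real parameter and always has only real roots, then locally its roots can be listed as convergent power series in that parameter. It gives
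\[
Q(\bm x+\epsilon\bm v,w)=\prod_{j\in[g]}\big(w^2-\phi_j(\epsilon)^2\big),\qquad \phi_j(\epsilon)=a_j+b_j\epsilon+c_j\epsilon^2+\cdots,
\]
with real coefficients and $a_j>0$. The identity extends to small complex $\epsilon$. By homogeneity, the roots of $Q(\zeta\bm x+\bm v,\cdot)$ are $\pm\zeta\phi_j(1/\zeta)$ for large $|\zeta|$. Since $|\im\zeta^{-p}|\le p\,|\zeta|^{-p-1}\im\zeta$, we have
\[
\im\big(\zeta\phi_j(1/\zeta)\big)=\big(a_j+O(|\zeta|^{-2})\big)\im\zeta>0 .
\]
Thus, after relabeling,
\begin{equation}\label{eq:inf}
\omega_j(\zeta)=a_j\zeta+b_j+c_j/\zeta+O(|\zeta|^{-2})\qquad(\zeta\in\mathbb H,\ |\zeta|\to\infty).
\end{equation}

\smallskip\noindent\textbf{Step 3. A minimum principle.} Let $a:=\psi(\bm x)=\min_J\sum_{j\in J}a_j$, and put
\[
\Omega_J(\zeta):=\sum_{j\in J}\omega_j(\zeta)-a\zeta,\qquad u(\zeta):=\min_J\im\Omega_J(\zeta).
\]
We claim that $u\ge0$ on $\mathbb H$. The function $u$ is continuous and satisfies $u(\zeta)\ge-a\im\zeta$. By \eqref{eq:inf}, also $\liminf_{|\zeta|\to\infty}u(\zeta)\ge0$. So if $u$ is negative somewhere, it attains its minimum at some $\zeta_0\in\mathbb H$. Write this minimum as $\im w_0<0$, where $w_0=\Omega_J(\zeta_0)$ for some $J$.

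By Step 1, the function $R(\zeta,w):=\prod_J(w-\Omega_J(\zeta))$ is holomorphic. Now $R(\cdot,w_0)$ vanishes at $\zeta_0$. It is not identically zero, because it has no zero where $a\im\zeta<-\im w_0$. By Hurwitz's theorem, $R(\cdot,w_0-\ii\delta)$ has a zero in $\mathbb H$ for small $\delta>0$. At that zero $u\le\im w_0-\delta$, which contradicts minimality.

\smallskip\noindent\textbf{Step 4. Concavity.} Choose $J$ with $\sum_{j\in J}a_j=a$. Step 3 and \eqref{eq:inf} give
\[
0\le u(\ii t)\le-t^{-1}\sum_{j\in J}c_j+O(t^{-2})\qquad(t\to\infty),
\]
so $\sum_{j\in J}c_j\le0$. Since $\psi(\bm x\pm\epsilon\bm v)\le\sum_{j\in J}\phi_j(\pm\epsilon)$, we obtain
\[
\limsup_{\epsilon\to0}\frac{\psi(\bm x+\epsilon\bm v)+\psi(\bm x-\epsilon\bm v)-2\psi(\bm x)}{\epsilon^2}\le0 .
\]
This holds for every positive $\bm x$ and every $\bm v$. For any $\delta>0$ and any affine function $\lambda$, it follows that $\psi-\delta\|\cdot\|^2-\lambda$ has no local minimum in the interior of a segment. Hence $\psi-\delta\|\cdot\|^2$ is concave. Letting $\delta\to0$ finishes the proof.\qed

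\subsection{Proof of Theorem~\ref{thm:stable}(ii)}\label{app:search}
We first show that the double logarithm is not paid on a small set of suspected mistakes.

\begin{lemma}\label{lem:suspect}
Given $S$, $k$ and $U\subseteq[n]$, one can find in polynomial time a size-$s$ set $\hat S$ with
\[
z(\hat S)\ge z(T)-|(T\triangle S)\setminus U|\log L_k-5k-3|U|\qquad\text{for all }T\in\N_k(S).
\]
\end{lemma}
\begin{proof}
We may assume $P_k\not\equiv0$. Choose an integer $\ell\in[L_k,2L_k]$. Let $\bm D$ be diagonal, with entries $\ell$ on $U$ and $1$ elsewhere. As in Theorem~\ref{thm:main}, find $\bm x\in\D_k$ that maximizes $2\Gamma_k(\bm\sigma(\bm D\bm x))$ within $1/2$. By \eqref{eq:exact}, its value is at least
\[
z(T)-z(S)+|(T\triangle S)\cap U|\log L_k-1/2 .
\]
Apply Lemma~\ref{lem:round} to $t\bm D\bm x$ for $t\in\{1/\ell,2/\ell,\dots,\rho\}$, and keep the best set. Round $\tau$ up to a multiple $\bar\tau$ of $1/\ell$. Then $\bar\tau\le2\tau$ and $\ell\bar\tau\le4\xi$, so
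\[
\E\sum_i\log\big(1+\bar\tau(\bm D\bm x)_i\big)\le\E\big[4k\tau+|U|\log(5\xi)\big]\le4k+3|U| .
\]
Lemma~\ref{lem:scale} now bounds the value of $\bm x$ by $2k\log L_k+z(\hat S)-z(S)+4k+3|U|$. Comparing the two bounds proves the claim.
\end{proof}

It suffices to prove the theorem with exponent $1+4\epsilon$, where $\epsilon\in(0,1]$. Put $\Lambda_0:=\log\log(e\rho)+400/\epsilon^3$. Choose $\Lambda\in[\Lambda_0,\Lambda_0+3]$ so that $\mu:=(1/2+\epsilon)\Lambda$ is a multiple of $\log4$. For a suitable $c_\epsilon$, we have $\log\gamma\ge(1+4\epsilon)\Lambda$.

Let $S\ne S^*$ be an incumbent, and suppose first that $k=|S^*\setminus S|$ is known. Start with $U=\emptyset$ and perform $\lceil5/\epsilon\rceil$ rounds. Each round applies Lemma~\ref{lem:suspect} to the objective
\[
T\mapsto z(T)+\mu\,|(T\triangle S)\setminus U|,
\]
obtains a set $T$, and adds $T\triangle S$ to $U$. Up to a constant, this objective is that of MESP after a rational diagonal rescaling of $\bm C$, so the lemma applies.

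Let $r$ and $r'$ be the sizes of $(S^*\triangle S)\setminus U$ before and after a round. Let $b$ be the number of elements that the round adds to $U$ from outside $S^*\triangle S$. The lemma and stability give, respectively,
\begin{align*}
z(T)+\mu(r-r'+b)&\ge z^*+\mu r-\Lambda r-5k-3|U|,\\
z^*-z(T)&\ge(1/2+2\epsilon)\Lambda\,(r'+b).
\end{align*}
While $|U|\le30k/\epsilon^2$, we have $5k+3|U|\le\epsilon k\Lambda/4$, and therefore
\[
(1+3\epsilon)r'+\epsilon b\le r+\epsilon k/4 .
\]
Since $r\le2k$, a round adds at most $r+b\le5k/\epsilon$ elements. So $|U|\le30k/\epsilon^2$ throughout. If $r\ge k/4$, the same inequality gives $r'\le(1-\epsilon/2)r$. As $2e^{-5/2}<1/4$, at most $k/4$ elements of $S^*\triangle S$ are outside $U$ at the end.

A last application of Lemma~\ref{lem:suspect}, now to $z$ itself, returns a set of value at least $z^*-k\Lambda/2$. Since $k$ is unknown, we run the procedure for every value in $[\rho]$ and keep the best set, including $S$. By stability, this set is at most $k/2$ exchanges from $S^*$. Repeating $\lfloor\log_2\rho\rfloor+1$ times gives $S^*$.\qed

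\subsection{Proof of Proposition~\ref{prop:gap}}\label{app:gap}
We place a hard labeling problem on each of $m$ nested levels. A correct labeling uses all levels at once. Without one, each selected row can use only one level, up to a low-rank error and a small error. The levels were suggested by the layered graphs of \citet{PRS}. Kronecker products with tree-structured matrices were used by \citet{LN} to separate discrepancy from determinants. Step 1 adapts the multiplicative relaxation of \citet{DS}.

\smallskip\noindent\textbf{Step 1. A labeling game.} A \emph{game} consists of an orthogonal $D\times D$ matrix $\bm O$ and maps $\pi_{uv}:[q]\to[q]$ for $u,v\in[D]$. For $h:[D]\times[q]\to\R$, define
\[
(Gh)(v,b):=\sum_{u,a:\ \pi_{uv}(a)=b}O_{uv}^2\,h(u,a),\qquad(Mh)(u):=\sum_ah(u,a).
\]

\begin{claim}\label{cl:game}
In time $|\varphi|^{O(\log m)}$ one can construct a game with rational $\bm O$ and $q=m^{O(1)}$ that has the following properties. If $\varphi$ is satisfiable, there are $a^*,b^*:[D]\to[q]$ with $\pi_{uv}(a^*(u))=b^*(v)$ whenever $O_{uv}\ne0$. Otherwise, $\|Gh\|^2\le m^{-6}\|Mh\|^2$ for all $h\ge0$.
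\end{claim}
\begin{proof}
We use the PCP theorem in the form given by \citet{Fei}. It transforms $\varphi$ in polynomial time into a 3-CNF formula in which each variable occurs five times. The new formula is satisfiable if $\varphi$ is, and otherwise every assignment violates a constant fraction of its clauses.

Form its clause--variable graph, with labels in $[7]$ and consistency constraints on the edges. Take two copies, and join twin vertices by vacuous constraints until all degrees are $8$. Then add pairs of vertices joined by eight vacuous constraints until the number $\nu$ of vertices makes $D_0:=8\nu$ a power of four. The result is a loopless $8$-regular constraint multigraph. If $\varphi$ is unsatisfiable, every labeling violates at least $8c\nu$ edges, for an absolute constant $c\in(0,1)$.

There are $D_0$ edge--vertex incidences. Let $\bm B_1$ and $\bm B_2$ be square matrices with columns indexed by them. The matrix $\bm B_1$ has one $2\times2$ Hadamard block per edge, and $\bm B_2$ has one $8\times8$ Hadamard block per vertex. Then $\bm O_0:=\bm B_1\bm B_2^\top/4$ is orthogonal. Its rows are two copies of each edge and its columns are eight copies of each vertex. An entry is $\pm1/4$ for an incident pair and $0$ otherwise. The $49$ labels of an edge list its satisfying pairs, with repetition, and $\pi$ reads off the label of the vertex. Call the resulting operator $G_0$.

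Suppose that $\varphi$ is unsatisfiable. Any labeling of the columns consists of eight labelings of the graph. Each violated edge in each of them makes at least two entries of weight $1/16$ inconsistent. So any labeling of the rows and columns has consistent weight at most $(1-c)D_0$. For a row labeling $a$, let $\chi_a$ be the indicator of $\{(u,a(u))\}$. Since $\sum_b(G_0\chi_a)(v,b)=1$ for each $v$,
\[
\|G_0\chi_a\|^2\le\sum_v\max_b(G_0\chi_a)(v,b)\le(1-c)D_0 .
\]
Also, $\|G_0(\phi\chi_a)\|\le\|\phi\|$ for every $\phi:[D_0]\to\R$, because the squared entries of $\bm O_0$ form a doubly stochastic matrix.

Next let $\bm F$ be an orthogonal matrix with entries $\pm D_0^{-1/2}$, and define
\[
\bm O_1:=\frac1{\sqrt2}\begin{pmatrix}\bm O_0&\bm F\\\bm O_0&-\bm F\end{pmatrix}.
\]
Keep the old maps on the first $D_0$ columns, and use the constant map $1$ on the others. Call the operators of this game $G_1$ and $M_1$. For a nonzero $h\ge0$, let $\bar h$ be the average of its two halves, and let $\phi(u):=\sum_a\bar h(u,a)$. Normalize so that $\|\phi\|=1$. Let $\bar\phi$ be the mean of $\phi$, and let $\theta:=\|\phi-\bar\phi\|$. Then
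\[
\|M_1h\|^2\ge2,\qquad\|G_1h\|^2=\|G_0\bar h\|^2+D_0\bar\phi^2=\|G_0\bar h\|^2+1-\theta^2 .
\]
For fixed $\phi$, the convex function $\|G_0\bar h\|$ is largest at some $\bar h=\phi\chi_a$. Writing $\phi=\bar\phi+(\phi-\bar\phi)$ gives $\|G_0\bar h\|\le\min\{1,\sqrt{1-c}+\theta\}$. Both when $\theta\ge c/4$ and when $\theta<c/4$, we obtain $\|G_1h\|^2\le2-c^2/16$. Hence
\[
\|G_1h\|^2\le\lambda\|M_1h\|^2\quad\text{for all }h\ge0,\qquad\lambda:=1-c^2/32 .
\]

Finally, take $\bm O:=\bm O_1^{\otimes t}$ with coordinatewise maps, where $t=O(\log m)$ is even and $\lambda^t\le m^{-6}$. Then $\bm O$ is rational and $q=49^t$. Both $G_1$ and $M_1$ preserve nonnegativity. We can therefore replace $G_1$ by $M_1$ in one tensor factor at a time, which gives $\|Gh\|^2\le\lambda^t\|Mh\|^2$. If $\varphi$ is satisfiable, a consistent labeling survives every step.
\end{proof}

\noindent\textbf{Step 2. Nested levels.} Let $\bm H$ be an $m\times m$ Hadamard matrix. Define a matrix $\bm W$ with rows and columns
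\[
x=(i,\bm u,\bm a)\in[m]\times[D]^m\times[q]^m,\qquad\alpha=(\ell,\bm v,\bm b),\quad\ell\in[m],\ \bm v\in[D]^m,\ \bm b\in[q]^\ell .
\]
We call $\ell$ the \emph{level} of the column. Set $W_{x\alpha}:=H_{i\ell}\,O_{u_\ell v_\ell}$ if
\[
v_j=u_j\ \ (j\ne\ell),\qquad b_j=a_j\ \ (j<\ell),\qquad b_\ell=\pi_{u_\ell v_\ell}(a_\ell),
\]
and set $W_{x\alpha}:=0$ otherwise. Each row has norm $1$ on each level. With $K:=mD^m$, the matrix has at most $Kq^m$ rows and at most $Kq^m$ columns.

Suppose that $\varphi$ is satisfiable. Keep the $K$ rows with $a_j=a^*(u_j)$ for all $j$. Keep the $K$ columns with $b_j=a^*(v_j)$ for $j<\ell$ and $b_\ell=b^*(v_\ell)$. In the resulting submatrix $\bm W^*$, level $\ell$ is the Kronecker product of column $\ell$ of $\bm H$ with an orthogonal matrix. So $\bm W^{*\top}\bm W^*=m\bm I_K$.

\begin{claim}\label{cl:split}
Suppose that $\varphi$ is unsatisfiable. For any set $I$ of rows, the submatrix of $\bm W$ on these rows is a sum $\bm W_1+\bm W_2+\bm W_3$ of matrices with disjoint supports, such that $\rank\bm W_1\le2|I|/m$, each row of $\bm W_2$ has norm at most $1$, and each column of $\bm W_3$ has squared norm at most $1/m$.
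\end{claim}
\begin{proof}
For $x\in I$ and $0\le\ell\le m$, let $n_\ell(x)$ count the rows of $I$ that have the same $\bm u$ and the same $a_1,\dots,a_\ell$ as $x$. This count is nonincreasing in $\ell$. Call the part of row $x$ on level $\ell$ \emph{heavy} if $n_\ell(x)>m^2$, and \emph{light} if $n_{\ell-1}(x)\le m^2$. Each row has at most one part that is neither. These remaining parts form $\bm W_2$.

Rows with the same $(\bm u,a_1,\dots,a_\ell)$ agree up to sign on level $\ell$. The heavy parts thus have rank at most $|I|/m^2$ on each level, and at most $|I|/m$ in total.

Define the \emph{load} of a column as the sum of the squares of its light entries. Fix $\ell$, $(u_j)_{j\ne\ell}$ and $a_1,\dots,a_{\ell-1}$. Let $h(u_\ell,a_\ell)$ count the rows of $I$ with these data that are light on level $\ell$. Then $Mh\le m^2$ pointwise, and the loads of the corresponding columns are the values of $Gh$. By Claim~\ref{cl:game}, their squares sum to at most $m^{-4}\sum h$. Summing over all the fixed data, the squared loads total at most $m^{-3}|I|$. So at most $|I|/m$ columns have load above $1/m$.

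Put the heavy parts, together with the light entries of these columns, into $\bm W_1$. Put the other light entries into $\bm W_3$.
\end{proof}

\noindent\textbf{Step 3. The matrix.} Let $\bm A:=\bm W\otimes\bm W^\top$ and $k:=K^2$. The entry of $\bm A$ in row $(x,\beta)$ and column $(\alpha,y)$ is $W_{x\alpha}W_{y\beta}$. The matrix is square of order $N\le kq^{2m}$, which gives the stated size bounds. If $\varphi$ is satisfiable, all $k$ singular values of the submatrix $\bm W^*\otimes\bm W^{*\top}$ equal $m$. This proves (i).

\smallskip\noindent\textbf{Step 4. Bounding all minors.} Suppose that $\varphi$ is unsatisfiable, and let $\bm B$ be a $j\times j$ submatrix of $\bm A$. Factor it as $\bm B=\bm X\bm Y^\top$, with the columns of both factors indexed by the pairs $(\alpha,\beta)$. Row $(x,\beta)$ of $\bm X$ has entry $W_{x\alpha}$ in position $(\alpha,\beta)$ for each $\alpha$, and zeros elsewhere. Row $(\alpha,y)$ of $\bm Y$ has entry $W_{y\beta}$ in position $(\alpha,\beta)$ for each $\beta$, and zeros elsewhere. Then $\|\bm X\|_F^2=\|\bm Y\|_F^2=mj$.

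Up to permutations, each factor is block diagonal, and each block is a set of rows of $\bm W$. Applying Claim~\ref{cl:split} to the blocks gives $\bm X=\bm X_1+\bm X_2+\bm X_3$ and $\bm Y=\bm Y_1+\bm Y_2+\bm Y_3$. Write $\bm B=\bm B'+\bm B''$, where
\[
\bm B':=\bm X_1\bm Y^\top+(\bm X_2+\bm X_3)\bm Y_1^\top,\qquad
\bm B'':=\bm X_2\bm Y_2^\top+\bm X_3(\bm Y_2+\bm Y_3)^\top+\bm X_2\bm Y_3^\top .
\]
The rank $r$ of $\bm B'$ is at most $4j/m$.

We claim that $\|\bm B''\|_*\le3j$. First, $\|\bm X_2\bm Y_2^\top\|_*\le\|\bm X_2\|_F\|\bm Y_2\|_F\le j$. Next, a row of $\bm X$ and a row of $\bm Y$ share at most one nonzero position. Hence $\|\bm X_3(\bm Y_2+\bm Y_3)^\top\|_F^2$ is the sum, over positions, of the products of the two squared column norms. This is at most $\|\bm Y\|_F^2/m=j$. A $j\times j$ matrix with Frobenius norm at most $\sqrt j$ has nuclear norm at most $j$. The same argument bounds $\bm X_2\bm Y_3^\top$.

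Let $\varsigma_1\ge\dots\ge\varsigma_j$ be the singular values of $\bm B$. Weyl's inequality gives $\sum_{i>r}\varsigma_i\le\|\bm B''\|_*\le3j$. Also, $\sum_{i\le r}\varsigma_i\le\|\bm X\|_F\|\bm Y\|_F=mj$. The $j$ numbers $\varsigma_1/m,\dots,\varsigma_r/m,\varsigma_{r+1},\dots,\varsigma_j$ therefore have mean at most $4$. By the AM--GM inequality and $m\ge16$,
\[
|\det\bm B|\le m^r4^j\le\big(4m^{4/m}\big)^j\le8^j .
\]
This proves (ii).\qed

\end{document}
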